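\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\begin{document}

\title{Reducing Heavy-Tailed Errors to Gaussian Errors in Functional Linear Regression with a Gaussian Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust functional linear regression is usually analysed one estimator and one loss at a time. For a Gaussian predictor, we show that one transformation of the data carries guarantees for Gaussian errors over to heavy-tailed errors, down to exponentially small failure probabilities. The errors are conditionally independent and centered, with a known bound $\sigma^{1+\kappa}$ on their conditional $(1+\kappa)$-th moments, $0<\kappa\le1$. Their laws may depend arbitrarily on the curves. Fix $\eta\in(0,1]$ and a level $L$ between a large constant and a small multiple of the sample size $n$, and suppose the signal is small compared with $\sigma(n/L)^{1/(1+\kappa)}/\sqrt{\log(n/L)}$. We clip the responses, rotate the sample at random and add noise. Every event then has probability at most $e^{-L}$ plus $e^{\eta L}$ times its probability under Gaussian errors with a random variance of order $\sigma^2(n/L)^{(1-\kappa)/(1+\kappa)}$. The covariance operator is arbitrary, no smoothness is needed, and a small multiple of $L/\log(n/L)$ responses may be replaced by an adversary. The order of the variance is optimal. At $\kappa=1$, among infinite-dimensional predictors with i.i.d.\ standardized scores, only the Gaussian one admits such a reduction. We give consequences for minimax risk in arbitrary seminorms and for regression in a reproducing kernel Hilbert space (RKHS).
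\end{abstract}

\section{Introduction}
Functional linear regression (FLR) explains a scalar response by a linear functional of a random curve. Its theory covers estimation of the slope, prediction and adaptation to unknown smoothness \citep{hall,cai}. Finite-sample guarantees with very small failure probabilities are most easily obtained when the errors are Gaussian and independent of the curves.

Real errors can be skewed and heavy-tailed, and their distribution can change from one curve to another. \citet{peng} studied the conditional mean in this setting, using Tikhonov regularization and Huber's loss with a diverging threshold. They asked whether a finite variance is enough to match least squares in infinite dimensions, and whether exponential tail bounds are possible without exponential tails for the errors. They answered both questions positively for that estimator and for two Hilbert norms, with a logarithmic loss in the tail bound.

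The same questions can be asked of every procedure and every loss. This paper answers them in that generality for a Gaussian predictor, provided that a bound on the error moment is known and the signal is not too large. Theorem \ref{thm:main} gives an explicit transformation of the sample with the following property. If a procedure fails with probability $\delta^{1+\eta}$ under Gaussian errors, for all variances in a specified interval, then it fails with probability at most $2\delta$ on the transformed data. Here $\delta$ ranges from a small constant down to $e^{-cn}$. The procedure can be an estimator, a test, a confidence set or a selection rule. With a finite error variance, the Gaussian noise level is a constant multiple of the original one. With only a $(1+\kappa)$-th moment, it is larger by a power of $n/\log(1/\delta)$, and Theorem \ref{thm:lower} shows that this power is necessary.

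The difficulty is the dependence of the error law on the curves. A random rotation of the sample preserves the law of Gaussian curves, and it gives independent errors a uniformly random direction. If the error law depends on the curves, however, the error vector depends on the rotation itself. We deal with this by adding Gaussian noise whose variance is spread over an interval. The density of such noise is comparable to the Newtonian kernel, so the effect of the errors can be bounded through their moments against \emph{harmonic} polynomials alone. Schur orthogonality bounds these moments using only conditional means and variances, whatever the dependence on the rotation.

The closest earlier results are the following.
\begin{itemize}
\item (Works on heavy-tailed regression) \citet{sun} analysed adaptive Huber regression under a $(1+\kappa)$-th moment, and \citet{tong} and \citet{peng} treated functional predictors. \citet{tajdini} reduce finite-dimensional regression with infinite variance to regression with finite variance, and obtain the optimal rate in the prediction norm. They allow heavy-tailed covariates and unknown moments, which we do not. Their reduction calls a procedure that is already robust and transfers a bound in one norm. Ours calls a procedure for Gaussian errors and transfers every event.

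\item (Works on general norms and classes) Following \citet{catoni}, robust mean estimators have been constructed for general norms and function classes \citep{lugosi,bartl}. \citet{li} study minimax $L^2$ risk in robust nonparametric regression. These works design a new estimator for the problem at hand. Corollary \ref{cor:minimax} instead compares minimax risks directly, for an arbitrary seminorm and an arbitrary star-shaped class with bounded signal.

\item (Works on comparison of experiments) \citet{meister} proved asymptotic equivalence of FLR with Gaussian errors and a white noise model. \citet{grama} treat smooth regression functions with regular non-Gaussian errors, and \citet{lou} give efficient reductions from specific location families. These comparisons are in total variation. An error $\varepsilon$ in total variation says nothing about events much rarer than $\varepsilon$. Such events matter here even at a fixed confidence, since the infinite-variance rates and the tolerance to outliers come from taking $\delta$ very small.

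\item (Borrowed ideas) Random rotations are used in rotation tests \citep{langsrud} and in average-case reductions \citep{brennan}. Step 2 of our proof is the standard analysis of the Gaussian mechanism \citep{dwork}. The principle that very small failure probabilities give robustness to outliers, used in Step 3, appears in \citet{georgiev}. The first lower bound adapts the two-point construction of \citet{devroye}. To our knowledge, Lemmas \ref{lem:erase} and \ref{lem:harm}, on which the reduction rests, are new.
\end{itemize}

Section \ref{sec:main} describes the transformation and proves the main theorem. Section \ref{sec:lower} establishes its limits, Section \ref{sec:rkhs} treats minimax risk and the RKHS setting, and Section \ref{sec:con} concludes.

\textit{Notations}. The inner product and norm of $L^2(\calT)$, $\calT=[0,1]$, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The Euclidean norm on $\R^n$ is $|\cdot|$. For curves $\bX=(X_1,\ldots,X_n)$, the vector $\bX f$ has entries $\langle X_i,f\rangle$. For an $n\times n$ matrix $U$, the $i$-th curve of $U\bX$ is $\sum_lU_{il}X_l$. We write $\mathbb{H}_j$ for the space of real homogeneous harmonic polynomials of degree $j$ on $\R^n$, and $\|h\|_q$ for the $L^q$ norm under the uniform probability on the unit sphere. The letter $C$ denotes universal constants.

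\section{Functional linear regression based on clipping and rotation}\label{sec:main}
The model is
\begin{equation}\label{eq:model}
y_i=\langle X_i,f_0\rangle+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with $f_0\in L^2(\calT)$. We observe the curves and the recorded responses $y_i^o$, under the following assumptions.
\begin{itemize}
\item[(A)] The $X_i$ are i.i.d.\ centered Gaussian elements of $L^2(\calT)$ with an unknown covariance operator $\Gamma$.
\item[(B)] Given $\bX$, the errors are independent, $E[\epsilon_i|\bX]=0$ and $E[|\epsilon_i|^{1+\kappa}|\bX]\le\sigma^{1+\kappa}$, for known $\kappa\in(0,1]$ and $\sigma>0$.
\item[(C)] We have $y_i^o=y_i$ for all but at most $k$ indices. These indices and the values recorded there may depend arbitrarily on $(\bX,y)$.
\end{itemize}

\begin{rmk}
Assumption (A) places no condition on the eigenvalues or the rank of $\Gamma$. Assumption (B) is the moment condition of \citet{peng}, except that the law of $\epsilon_i$ may also depend on $i$ and on the other curves. A bound on a moment of order above two gives (B) with $\kappa=1$. The case $k=0$ is the model without outliers.
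\end{rmk}

Fix a level $L>0$, to be thought of as $\log(1/\delta)$, and set
$$
\gamma=\sigma\Big(\frac nL\Big)^{\frac1{1+\kappa}},\qquad
\sigma_L=\gamma\sqrt{\frac Ln}=\sigma\Big(\frac nL\Big)^{\frac{1-\kappa}{2(1+\kappa)}}.
$$
We will use the identities
\begin{equation}\label{eq:id}
\sigma^{1+\kappa}\gamma^{1-\kappa}=\sigma_L^2,\qquad
\sigma^{1+\kappa}\gamma^{-\kappa}=\sigma_L\sqrt{L/n}=\sigma(L/n)^{\frac{\kappa}{1+\kappa}}.
\end{equation}
Let $\psi(u)=\max\{-\gamma,\min\{u,\gamma\}\}$, the derivative of Huber's loss. Let $\bar f$ be a fixed centering function, for instance $\bar f=0$. Given $\tau>0$, draw a Haar distributed orthogonal matrix $U$, a vector $W\sim N(0,I_n)$ and a number $T$ uniform on $[\tau^2,2\tau^2]$. These are independent of each other and of $(\bX,y,y^o)$. The transformed sample is
\begin{equation}\label{eq:transform}
\wt\bX=U\bX,\qquad \wt y=Uy^*+\sqrt T\,W,\qquad
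y_i^*=\langle X_i,\bar f\rangle+\psi\big(y_i^o-\langle X_i,\bar f\rangle\big).
\end{equation}

Let $Q_{f,t}$ be the law of a sample from \eqref{eq:model} with slope $f$, the same predictor law, no outliers, and i.i.d.\ $N(0,t)$ errors independent of the curves. Let $\bar Q_f$ be the average of $Q_{f,t}$ over $t$ uniform on $[\tau^2/4,8\tau^2]$.

\begin{thm}\label{thm:main}
For every $\eta\in(0,1]$ there is $c>0$, depending only on $\eta$, such that the following holds. Let $M=4000/\eta$ and $\tau=M\sigma_L$. Assume (A)--(C) and
\begin{equation}\label{eq:cond}
\frac1c\le L\le cn,\qquad k\le\frac{cL}{\log(n/L)},\qquad
\|\Gamma^{1/2}(f_0-\bar f)\|^2\le\frac{c\gamma^2}{\log(n/L)}.
\end{equation}
Then, for every measurable $A\subset L^2(\calT)^n\times\R^n$,
\begin{equation}\label{eq:main}
P\big((\wt\bX,\wt y)\in A\big)\le e^{\eta L}\,\bar Q_{f_0}(A)+e^{-L}.
\end{equation}
\end{thm}

\begin{rmk}
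Take $A$ to be the event that a procedure fails, and put $\delta=e^{-L}$. If $Q_{f_0,t}(A)\le\delta^{1+\eta}$ for all $t\in[\tau^2/4,8\tau^2]$, the procedure fails on the transformed data with probability at most $2\delta$. Integrating \eqref{eq:main} over level sets extends this to randomized procedures. For $\kappa=1$ we have $\sigma_L=\sigma$ at every level. The last condition in \eqref{eq:cond} holds with $\bar f=0$ for a bounded signal-to-noise ratio once $L/n$ is small. For larger signals one can take $\bar f$ to be a pilot estimate from an independent sample and condition on it.
\end{rmk}

\begin{rmk}\label{rmk:rate}
Suppose that, for Gaussian errors of variance at most $\tau_0^2$, a procedure has error at most $C\tau_0\sqrt{(D+u)/n}+B$ with probability $1-e^{-u}$, for $1\le u\le 2L$. Here $D$ measures complexity and $B$ is a bias. Take $\eta=1$, and let $L$ be a large multiple of $1+D+\log(1/\delta)+k\log(en/k)$. If \eqref{eq:cond} holds, then \eqref{eq:id} bounds the error on the transformed data by
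$$
C\sigma\Big(\frac{1+D+\log(1/\delta)+k\log(en/k)}{n}\Big)^{\frac\kappa{1+\kappa}}+B
$$
with probability $1-\delta$. No inspection of the procedure is needed.
\end{rmk}

\begin{rmk}
The transformation takes polynomial time, so efficient procedures remain efficient. Many procedures are unchanged when the same rotation is applied to curves and responses. Examples are penalized least squares, principal component regression and partial least squares. For these the rotation can be omitted, because $U^\top W$ has the same law as $W$.
\end{rmk}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Put $a=\eta/13$ and $\ell=\log(n/L)$. We choose $c$ small in terms of $a$, so that in particular $\ell\ge1$. For curves $\mathbf{x}$ and $v\in\R^n$, define
$$
F(\mathbf{x},v)=P\big((\mathbf{x},\ \mathbf{x}f_0+v+\sqrt T\,W)\in A\big).
$$
The left side of \eqref{eq:main} equals $EF(\wt\bX,U(y^*-\bX f_0))$.

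\medskip\noindent\textbf{Step 1.} We split $y^*-\bX f_0$ into a centered part, a sparse part and a short vector.

Let $z_i=\langle X_i,f_0-\bar f\rangle$. Then $y^*-\bX f_0=\xi+m+o$, where
$$
\xi_i=\psi(z_i+\epsilon_i)-E[\psi(z_i+\epsilon_i)|\bX],\qquad
m_i=E[\psi(z_i+\epsilon_i)|\bX]-z_i,
$$
and $o$ has at most $k$ nonzero entries, each bounded by $2\gamma$.

Given $\bX$, the $\xi_i$ are independent, centered and bounded by $2\gamma$. Since $|\psi(z_i+\epsilon_i)-\psi(z_i)|\le\min\{|\epsilon_i|,2\gamma\}$, we get from \eqref{eq:id} that
\begin{equation}\label{eq:var}
E[\xi_i^2|\bX]\le(2\gamma)^{1-\kappa}\sigma^{1+\kappa}\le2\sigma_L^2.
\end{equation}
Using $e^x\le1+2x$ on $[0,1]$ gives $E[e^{\xi_i^2/4\gamma^2}|\bX]\le1+L/n$. As $n\sigma_L^2=L\gamma^2$, Markov's inequality yields
\begin{equation}\label{eq:xi}
P(|\xi|>4\sigma_L\sqrt n)\le e^{-3L}.
\end{equation}

For the bias, (B) and \eqref{eq:id} give
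$$
|m_i|\le E[(|z_i+\epsilon_i|-\gamma)_+|\bX]\le(|z_i|-\gamma/2)_++2\sigma_L\sqrt{L/n}.
$$
Hence $m=m'+m''$ with $|m_i'|\le(|z_i|-\gamma/2)_+$ and $|m''|\le2\sigma_L\sqrt L$.

We measure the size of a sparse vector by
$$
J(u)=\sum_{i:\,u_i\ne0}\big(\ell+u_i^2/\gamma^2\big).
$$
Then $J(o)\le5k\ell\le aL$. Also $J(m')\le\sum_iY_i$, where $Y_i=(\ell+z_i^2/\gamma^2)I\{|z_i|>\gamma/2\}$. The $z_i$ are i.i.d.\ $N(0,\rho^2)$ with $\rho^2\le c\gamma^2/\ell$. If $\rho=0$ the $Y_i$ vanish. Otherwise, on $\{|z_i|>\gamma/2\}$,
$$
\frac{3Y_i}{a}+\ell\le\Big(\frac{15}a+4\Big)\frac{\ell z_i^2}{\gamma^2}\le\frac{z_i^2}{4\rho^2}.
$$
It follows that $Ee^{3Y_i/a}\le1+\sqrt2\,e^{-\ell}=1+\sqrt2L/n$, and therefore $P(J(m')>aL)\le e^{-3L/2}$.

When $J(m')\le aL$ we have $J(m'+o)\le2J(m')+2J(o)\le4aL$, so $m'+o$ has at most $L$ nonzero entries. Round them toward zero to multiples of $\sigma_L$. This does not increase $J$, and it moves the vector by at most $\sigma_L\sqrt L$. Thus, with probability at least $1-e^{-3L/2}$,
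\begin{equation}\label{eq:split}
y^*-\bX f_0=\xi+w+b,\qquad w\in\sigma_L\mathbb{Z}^n,\quad J(w)\le4aL,\quad|b|\le3\sigma_L\sqrt L.
\end{equation}

\medskip\noindent\textbf{Step 2.} We remove the short vector.

Let $|v'|\le3\sigma_L\sqrt L$ and $t\ge\tau^2$. Since $M\ge12/a$, the number $d^2=|v'|^2/t$ is at most $a^2L/16$. The log-likelihood ratio of $N(v+v',tI_n)$ to $N(v,tI_n)$ has law $N(d^2/2,d^2)$ under the former. It exceeds $aL$ with probability at most $\exp\{-(aL/2)^2/(2d^2)\}\le e^{-2L}$. Averaging over $t$ gives
\begin{equation}\label{eq:shift}
F(\mathbf{x},v+v')\le e^{aL}F(\mathbf{x},v)+e^{-2L}.
\end{equation}

\medskip\noindent\textbf{Step 3.} We replace the sparse part by independent centered noise.

Let $\zeta_1,\ldots,\zeta_n$ be i.i.d.\ and independent of everything else, with
$$
P(\zeta_i=u)=\exp\{-2(\ell+u^2/\gamma^2)\},\qquad u\in\sigma_L\mathbb{Z}\setminus\{0\},
$$
and the remaining mass at zero. Comparing a sum with an integral,
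$$
E\big[e^{\zeta_i^2/\gamma^2}I\{\zeta_i\ne0\}\big]\le e^{-2\ell}\sqrt\pi\,\frac\gamma{\sigma_L}=\sqrt\pi\,(L/n)^{3/2}\le aL/n.
$$
So the law is well defined and symmetric, and
\begin{equation}\label{eq:zeta}
E\zeta_i^2\le\sigma_L^2,\qquad P(|\zeta|>2\sigma_L\sqrt n)\le e^{-3L}.
\end{equation}
Every vector $w$ allowed in \eqref{eq:split} satisfies
$$
P(\zeta=w)\ge(1-aL/n)^ne^{-2J(w)}\ge e^{-10aL}.
$$
Consequently $F(\wt\bX,U(\xi+w))\le e^{10aL}E_\zeta F(\wt\bX,U(\xi+\zeta))$, where $E_\zeta$ integrates over $\zeta$ only. This holds pointwise for all such $w$, so $w$ may depend on the data. Together with \eqref{eq:split} and \eqref{eq:shift}, it gives
\begin{equation}\label{eq:step3}
P\big((\wt\bX,\wt y)\in A\big)\le2e^{-3L/2}+e^{11aL}\,EF\big(\wt\bX,U(\xi+\zeta)\big).
\end{equation}

\medskip\noindent\textbf{Step 4.} We remove the centered part.

By (A), the conditional law of $\wt\bX$ given $U$ is the law of $\bX$. Hence $U$ is Haar distributed given $\wt\bX$. Conditioning on $(\wt\bX,U)$ is the same as conditioning on $(\bX,U)$. Under this conditioning the variables $\xi_i+\zeta_i$ are independent and centered, and by \eqref{eq:var} and \eqref{eq:zeta} their variances are at most $3\sigma_L^2$.

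Take $s=6\sigma_L$ and $q=1+3/a\le40/\eta$, so that $\tau\ge100\sqrt q\,s$. Apply Lemma \ref{lem:erase} below, conditionally on $\wt\bX$, to the set $\{v:(\wt\bX,\wt\bX f_0+v)\in A\}$. Then average over $\wt\bX$, using \eqref{eq:xi}, \eqref{eq:zeta} and Jensen's inequality:
$$
EF\big(\wt\bX,U(\xi+\zeta)\big)\le2e^{-3L}+2e^{-c_0n}+32\,\bar Q_{f_0}(A)^{1-1/q}.
$$
For $x\ge0$ we have $x^{1-1/q}\le e^{aL}x+e^{-3L}$, as one sees by comparing $x$ with $e^{-qaL}$. Also $c_0n\ge3L$. Substituting in \eqref{eq:step3},
$$
P\big((\wt\bX,\wt y)\in A\big)\le38e^{-3L/2}+32e^{12aL}\,\bar Q_{f_0}(A).
$$
Since $\eta=13a$ and $L\ge1/c$, this implies \eqref{eq:main}. \hfill$\Box$

\medskip
In the next two lemmas, $U$ is a Haar orthogonal matrix and $\xi$ is any random vector such that
\begin{equation}\label{eq:hyp}
\xi_1,\ldots,\xi_n\mbox{ are independent given }U,\qquad E[\xi_i|U]=0,\qquad E[\xi_i^2|U]\le s^2.
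\end{equation}
The conditional laws may depend on $U$ in any way. We write $\calE=\{|\xi|\le s\sqrt n\}$.

\begin{lem}\label{lem:erase}
There are universal constants $n_0$ and $c_0>0$ with the following property. Assume \eqref{eq:hyp}, $n\ge n_0$, $q\ge2$ and $\tau\ge100\sqrt q\,s$. Let $T$ and $W$ be as in \eqref{eq:transform}, independent of $(U,\xi)$. Let $G$ be the average of $N(0,tI_n)$ over $t$ uniform on $[\tau^2/4,8\tau^2]$. Then, for every Borel set $B\subset\R^n$,
$$
P(U\xi+\sqrt T\,W\in B)\le P(\calE^c)+2e^{-c_0n}+32\,G(B)^{1-1/q}.
$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:erase}.}
Let $\varphi_t$ be the density of $N(0,tI_n)$. The substitution $u=|v|^2/t$ shows that, for any interval $I\subset(0,\infty)$,
\begin{equation}\label{eq:green}
\Lambda(v):=\int_0^\infty\varphi_t(v)\,dt=c_n|v|^{2-n},\qquad
\int_I\varphi_t(v)\,dt=\Lambda(v)\,P\big(|v|^2/\chi^2_{n-2}\in I\big),
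\end{equation}
with a constant $c_n$. Let $\nu(\cdot)=P(U\xi\in\cdot\,,\ \calE)$. By the first identity, the density of $U\xi+\sqrt T\,W$ restricted to $\calE$ is at most $\tau^{-2}\Lambda(v)N(v)$, where
$$
N(v)=\int\Big(\frac{|v|}{|v-x|}\Big)^{n-2}\nu(dx).
$$

Consider the shell $D=\{v:\tau^2n/2\le|v|^2\le4\tau^2n\}$. On $\calE$ we have $|U\xi|\le\tau\sqrt n/100$, so $U\xi+\sqrt T\,W\in D$ whenever $0.9\sqrt n\le|W|\le1.1\sqrt n$. The latter fails with probability at most $2e^{-c_0n}$. For $v\in D$ and $n\ge n_0$, the second identity in \eqref{eq:green} gives
$$
\int_{\tau^2/4}^{8\tau^2}\varphi_t(v)\,dt\ge\Lambda(v)\,P(n/2\le\chi^2_{n-2}\le2n)\ge\Lambda(v)/2.
$$
Thus $\tau^{-2}\Lambda$ is at most $16$ times the density of $G$ on $D$, and
\begin{equation}\label{eq:shell}
P(U\xi+\sqrt T\,W\in B)\le P(\calE^c)+2e^{-c_0n}+16\int_{B\cap D}N\,dG.
\end{equation}

It remains to bound $N$ on spheres of radius $r\ge\tau\sqrt{n/2}$. Let $\mathcal{Z}_j$ be the reproducing kernel of $\mathbb{H}_j$ for the uniform probability on the sphere, extended homogeneously. On the sphere it is $(n+2j-2)/(n-2)$ times the Gegenbauer polynomial $C_j^{(n-2)/2}$ of the inner product \citep[Chapter 1]{dai}. The generating function of these polynomials gives, for $|\omega|=1$,
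$$
N(r\omega)=\sum_{j\ge0}\frac{n-2}{n+2j-2}\,r^{-j}H_j(\omega),\qquad H_j(\omega)=\int\mathcal{Z}_j(\omega,x)\,\nu(dx).
$$
The series converges uniformly, since $\nu$ is supported in the ball of radius $r/2$.

Here $H_j\in\mathbb{H}_j$, and its inner product with any $h\in\mathbb{H}_j$ is $\int h\,d\nu$. Lemma \ref{lem:harm} therefore gives $\|H_j\|_2\le(9s\sqrt n)^j$.

Gaussian hypercontractivity states that $(E|h(W)|^q)^{1/q}\le(q-1)^{j/2}(Eh(W)^2)^{1/2}$ for polynomials of degree $j$ \citep[Chapter 5]{janson}. For homogeneous $h$, polar coordinates and the inequality $(E|W|^{jq})^{1/q}\ge(E|W|^{2j})^{1/2}$ turn this into $\|h\|_q\le(q-1)^{j/2}\|h\|_2$. Hence
$$
\|N(r\,\cdot)\|_q\le\sum_{j\ge0}\Big(\frac{9s\sqrt{qn}}r\Big)^j\le2.
$$
Since $G$ is rotation invariant, $(\int_DN^q\,dG)^{1/q}\le2$. H\"older's inequality in \eqref{eq:shell} completes the proof. \hfill$\Box$

\begin{lem}\label{lem:harm}
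Under \eqref{eq:hyp}, for all $n\ge3$, $j\ge0$ and $h\in\mathbb{H}_j$,
$$
E\big[|h(U\xi)|\,I_{\calE}\big]\le(9s\sqrt n)^j\,\|h\|_2.
$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:harm}.}
Assume $j\ge1$ and $\|h\|_2=1$. Give the homogeneous polynomials of degree $j$ the Fischer inner product, in which the monomials $x^\alpha/\sqrt{\alpha!}$ are orthonormal. It is invariant under orthogonal changes of variable. We use three standard facts \citep[Chapter 5]{axler}, \citep[Chapter 1]{dai}. The orthogonal group acts irreducibly on $\mathbb{H}_j$. The squared Fischer norm of $h$ is $n(n+2)\cdots(n+2j-2)$. Finally, $\dim\mathbb{H}_j\ge\binom{n+j-2}{j}$.

Write $h(Ux)=\sum_\alpha h_\alpha(U)\,x^\alpha/\sqrt{\alpha!}$. The coefficient $h_\alpha(U)$ is the inner product of $h\circ U$ with the projection of $x^\alpha/\sqrt{\alpha!}$ onto $\mathbb{H}_j$, which has norm at most one. Schur orthogonality gives
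\begin{equation}\label{eq:schur}
Eh_\alpha(U)^2\le\frac{n(n+2)\cdots(n+2j-2)}{\dim\mathbb{H}_j}\le j!\prod_{i=0}^{j-1}\frac{n+2i}{n-1+i}\le2^jj!.
\end{equation}

Decompose each multi-index uniquely as $\alpha=\beta+1_S$. Here $S=\{i:\alpha_i=1\}$, and all nonzero entries of $\beta$ are at least two. Let $K$ be the support of $\beta$, and put
$$
k_2=\#K,\qquad l=\sum_{i\in K}(\beta_i-2),\qquad k_1=j-2k_2-l=\#S.
$$
With $\beta'=\beta-2\cdot1_K$, the multinomial theorem gives $\xi^{2\beta'}/\beta'!\le|\xi|^{2l}/l!$. Also $\alpha!=\beta!\ge\beta'!$. Therefore
$$
|h(U\xi)|\,I_{\calE}\le\sum_\beta\frac{(s\sqrt n)^l}{\sqrt{l!}}\,\prod_{i\in K}\xi_i^2\ \Big|\sum_{S\subset K^c,\ \#S=k_1}h_{\beta+1_S}(U)\prod_{i\in S}\xi_i\Big|.
$$
The event $\calE$ no longer appears on the right. Given $U$, the product over $K$ is independent of the sum over $S$, and the terms of that sum are orthogonal. By \eqref{eq:hyp}, \eqref{eq:schur} and Jensen's inequality,
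\begin{align*}
E\Big[\prod_{i\in K}\xi_i^2\,\Big|\sum_Sh_{\beta+1_S}(U)\prod_{i\in S}\xi_i\Big|\Big]
&\le s^{2k_2+k_1}\,E\Big(\sum_Sh_{\beta+1_S}(U)^2\Big)^{1/2}\\
&\le s^{2k_2+k_1}\Big(\frac{n^{k_1}}{k_1!}\,2^jj!\Big)^{1/2}.
\end{align*}
At most $2^{k_2+l}n^{k_2}/k_2!$ indices $\beta$ have given values of $k_2$ and $l$. Summing over them,
$$
E\big[|h(U\xi)|\,I_{\calE}\big]\le(s\sqrt{2n})^j\sum_{k_1+2k_2+l=j}2^{k_2+l}\Big(\frac{j!}{k_1!\,k_2!\,k_2!\,l!}\Big)^{1/2}.
$$
A multinomial coefficient is at least its square root, so the last sum is at most $(1+2+1+2)^j=6^j$. The lemma follows from $6\sqrt2<9$. \hfill$\Box$

\section{Limits of the reduction}\label{sec:lower}
Fix the predictor law and $\kappa,\sigma,k$. A \emph{reduction at level $(L,\tau_0)$} is any randomized transformation of $(\bX,y^o)$ whose output satisfies
\begin{equation}\label{eq:red}
P(\mbox{output}\in A)\le e^{L}\sup_{t\le\tau_0^2}Q_{f_0,t}(A)+e^{-L}\qquad\mbox{for all }A,
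\end{equation}
whenever (B) and (C) hold and $\|\Gamma^{1/2}f_0\|\le\sigma$. The transformation may use the predictor law. For a Gaussian predictor, Theorem \ref{thm:main} supplies one with $\tau_0=3M\sigma_L$, when $L$ and $n/L$ are large and $k\le cL/\log(n/L)$.

\begin{thm}\label{thm:lower}
(i) Assume (A) with $\Gamma\ne0$, and let $3\le L\le n/4$ and $0\le k\le n$. Every reduction at level $(L,\tau_0)$ has
$$
\tau_0\ge c_\kappa\,\sigma_L\max\{1,k/L\}^{\frac\kappa{1+\kappa}},
$$
where $c_\kappa>0$ depends only on $\kappa$.

(ii) Let the curves be i.i.d.\ copies of $X=\sum_{j\ge1}\sqrt{s_j}\,Z_je_j$. Here $(e_j)$ is orthonormal, $s_j>0$, $\sum_js_j<\infty$, and the $Z_j$ are i.i.d.\ with a non-Gaussian law $\mu$ of mean zero and variance one. Let $\kappa=1$, $\sigma=2$ and $k=0$. For every $\tau_0$ there is $c'>0$ such that no reduction at level $(L,\tau_0)$ exists for $2\le L\le c'n$.
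\end{thm}

\begin{rmk}
Part (i) shows that the noise level in Theorem \ref{thm:main} has the optimal order. At that noise level, the number of outliers is optimal up to the factor $\log(n/L)$. Part (ii) shows that (A) cannot be weakened to a fourth-moment condition, or even to independent sub-Gaussian scores.
\end{rmk}

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
By \eqref{eq:red}, a test whose error probabilities under Gaussian errors are at most $e^{-2L}$ yields a test for the original data whose error probabilities are at most $2e^{-L}$.

(i) Choose $e$ such that $Z=\langle X,e\rangle$ is standard normal. Put $p=(1+\kappa)/\kappa$, and define $\rho$ by
$$
(2\rho/\sigma)^pE|Z|^p=\max\{L,k\}/(4n).
$$
Then $\rho\le\sigma$. Consider the two slopes $\pm\rho e$. Given $X$, let $y=\pm\rho Z/\pi$ with probability $\pi=\min\{1,(2\rho|Z|/\sigma)^p\}$, and let $y=0$ otherwise. The conditional mean is $\pm\rho Z$. The error vanishes if $\pi=1$, and otherwise its conditional $L^{1+\kappa}$ norm is at most $2\rho|Z|\pi^{-1/p}=\sigma$. So (B) holds.

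If $k\le L$, leave the responses unchanged. They are all zero with probability at least $(1-L/4n)^n\ge e^{-L/2}$. If $k>L$, record all responses as zero whenever at most $k$ of them are nonzero. By Markov's inequality this happens with probability at least $3/4$. In both cases the conditional probability of the event given $\bX$ is the same for the two slopes. The two laws of the recorded sample thus share a component of mass at least $e^{-L/2}$, and the error probabilities of any test sum to at least $e^{-L/2}>4e^{-L}$.

Under Gaussian errors of variance $t\le\tau_0^2$, the sign of $\sum_i\langle X_i,e\rangle y_i$ identifies the slope with error probability at most
$$
E\exp\Big\{-\frac{\rho^2\chi_n^2}{2\tau_0^2}\Big\}=(1+\rho^2/\tau_0^2)^{-n/2}.
$$
This is at most $e^{-2L}$ if $\rho^2\ge8\tau_0^2L/n$. Hence $\tau_0>\rho\sqrt{n/(8L)}$, which is the claim by \eqref{eq:id}.

(ii) We test $f_0=0$ against $f_0\in\{e_j/\sqrt{s_j}:j\ge1\}$. Under Gaussian errors the responses are i.i.d., with law $N(0,t)$ under the null and $\mu*N(0,t)$ under the alternative. For $0\le t\le\tau_0^2$ these two families are compact in the L\'evy metric. They are disjoint, because $\mu*N(0,t)=N(0,t')$ would force the characteristic function of $\mu$ to be Gaussian. They are therefore at a distance $d>0$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical law of the responses gives a test with errors at most $2e^{-nd^2/2}$. This is at most $e^{-2L}$ when $2\le L\le d^2n/6$.

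Now give the null i.i.d.\ errors with law $\mu*N(0,1)$, of density $\phi_\mu$. Give the alternative i.i.d.\ standard normal errors, of density $\phi$, and draw $j$ uniformly from $\{1,\ldots,N\}$. In both cases the errors are independent of the curves and satisfy (B). With $Z_{ij}$ the $j$-th standardized score of $X_i$, the likelihood ratio is
$$
\frac1N\sum_{j=1}^N\prod_{i=1}^n\frac{\phi(y_i-Z_{ij})}{\phi_\mu(y_i)}.
$$
Under the null and given $y$, the $N$ terms are i.i.d.\ with mean one. As $N\to\infty$ the ratio tends to one almost surely, and hence in $L^1$ by Scheff\'e's lemma. The two worst-case error probabilities of any test therefore sum to at least $1>4e^{-L}$, a contradiction. \hfill$\Box$

\section{Minimax risk and regression in an RKHS}\label{sec:rkhs}
Let $\calF\subset L^2(\calT)$ be star-shaped, meaning that $uf\in\calF$ for $f\in\calF$ and $u\in[0,1]$. Let $\mathcal{G}$ be any set of covariance operators, and let $\|\cdot\|_*$ be any measurable seminorm, possibly depending on $\Gamma$. Define $R_\kappa(\sigma,\delta)$ as the infimum of the radii $R$ for which some randomized estimator satisfies
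$$
P(\|\wh f-f_0\|_*>R)\le\delta
$$
for all $f_0\in\calF$, all $\Gamma\in\mathcal{G}$ and all data obeying (A)--(C). Define $R_G(\sigma,\delta)$ in the same way over the laws $Q_{f_0,t}$ with unknown variance $t\le\sigma^2$.

\begin{cor}\label{cor:minimax}
Let $\delta=e^{-L}$, and suppose that \eqref{eq:cond} holds with $\bar f=0$ for all $f_0\in\calF$ and $\Gamma\in\mathcal{G}$. Then $R_\kappa(\sigma,2\delta)\le3M\,R_G(\sigma_L,\delta^{1+\eta})$. In particular, for $\kappa=1$,
$$
R_G(\sigma,2\delta)\le R_1(\sigma,2\delta)\le3M\,R_G(\sigma,\delta^{1+\eta}).
$$
\end{cor}

\noindent\textbf{Proof of Corollary \ref{cor:minimax}.}
Divide the responses by $3M$. This maps $Q_{f_0,t}$, $t\le8\tau^2$, to a Gaussian model with slope $f_0/(3M)\in\calF$ and variance at most $\sigma_L^2$. Apply a nearly minimax estimator for that model, multiply the result by $3M$, and use Theorem \ref{thm:main}. The lower bound holds because Gaussian errors satisfy (B). \hfill$\Box$

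\medskip
We now return to Tikhonov regularization. Let $\calH$ be an RKHS whose kernel operator $\calL_K$ is bounded and injective, so that $\calL_K^{1/2}$ is an isometry from $L^2(\calT)$ onto $\calH$. The choice $\calL_K=I$ gives the $L^2$ penalty and is also allowed. Put
$$
\Gamma_K=\calL_K^{1/2}\Gamma\calL_K^{1/2},\qquad\calN(\lambda)={\rm tr}\big(\Gamma_K(\Gamma_K+\lambda)^{-1}\big),
$$
and let $\wh f$ minimize $n^{-1}\sum_i(\wt y_i-\langle\wt X_i,f\rangle)^2+\lambda\|f\|_\calH^2$ over $\calH$.

\begin{cor}\label{cor:rkhs}
Assume the conditions of Theorem \ref{thm:main} with $\eta=1$ and a sufficiently small universal $c$. Suppose $L\ge\calN(\lambda)$ and $f_0=\calL_K^{1/2}\Gamma_K^rh_0$ with $0\le r\le1/2$. Then, with probability at least $1-2e^{-L}$,
$$
\Big(\|\Gamma^{1/2}(\wh f-f_0)\|^2+\lambda\|\wh f-f_0\|_\calH^2\Big)^{1/2}\le C\sigma(L/n)^{\frac\kappa{1+\kappa}}+2\lambda^{r+1/2}\|h_0\|.
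$$
\end{cor}

\noindent\textbf{Proof of Corollary \ref{cor:rkhs}.}
By Theorem \ref{thm:main}, it suffices to prove the bound with probability $1-e^{-2L}$ under $Q_{f_0,t}$ for each $t\le8\tau^2$. Denote the Gaussian error vector by $\varepsilon$, and write $\wh f=\calL_K^{1/2}\wh g$ and $g_0=\Gamma_K^rh_0$. The left side of the bound is $\|(\Gamma_K+\lambda)^{1/2}(\wh g-g_0)\|$.

The Gaussian elements $V_i=(\Gamma_K+\lambda)^{-1/2}\calL_K^{1/2}X_i$ have a covariance $S$ with $\|S\|_{op}\le1$ and ${\rm tr}(S)\le L$. With $S_n=n^{-1}\sum_iV_i\otimes V_i$, the normal equations read
$$
(I+S_n-S)(\Gamma_K+\lambda)^{1/2}(\wh g-g_0)=\frac1n\sum_i\varepsilon_iV_i-\lambda(\Gamma_K+\lambda)^{-1/2}g_0.
$$
By \citet{koltchinskii}, for $u\ge1$ we have $\|S_n-S\|_{op}\le C(\sqrt{(L+u)/n}+(L+u)/n)$ with probability at least $1-e^{-u}$. For $u=3L$ and small $c$, this is at most $1/2$.

The last term in the normal equations has norm at most $\lambda^{r+1/2}\|h_0\|$. The average has the law of $n^{-1}|\varepsilon|V_1$. By Gaussian concentration, $|\varepsilon|\le2\sqrt{nt}$ and $\|V_1\|\le(1+\sqrt6)\sqrt L$, except with probability $e^{-n/2}+e^{-3L}$. So the average has norm at most $C\sigma_L\sqrt{L/n}$, and \eqref{eq:id} gives the bound. The total failure probability is at most $3e^{-3L}\le e^{-2L}$. \hfill$\Box$

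\medskip
Suppose $\calN(\lambda)\le C\lambda^{-\beta}$, and take $L\asymp\lambda^{-\beta}$. Balancing the two terms gives the rate $n^{-(2r+1)\kappa/((2r+1)(1+\kappa)+2\beta\kappa)}$ of \citet{peng}. For a Gaussian predictor with bounded signal, it now holds with exponentially small failure probability, without their factor $\log(n/\delta)$ and without their condition $\calN(\lambda)=o(n\lambda)$. It also survives a small multiple of $\lambda^{-\beta}/\log n$ arbitrary responses.

\section{Conclusion}\label{sec:con}
For a Gaussian predictor and a signal satisfying \eqref{eq:cond}, heavy tails, heteroscedasticity and a limited number of outlying responses can all be handled before an estimator is chosen. The price is a larger Gaussian noise level, whose order we have determined, and an arbitrarily small loss in the exponent of the failure probability.

The reduction has limitations. It uses $\kappa$, $\sigma$ and the level $L$, and we have not optimized the constant $M$, which is large. For $\kappa<1$ the comparison goes in one direction: the noise level is the best possible for a general reduction, but a particular loss may benefit from combining several clipping levels. For non-Gaussian predictors, Theorem \ref{thm:lower} shows that the Gaussian-error model with the same curves can be too strong a benchmark, and we have not identified a replacement.

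\begin{thebibliography}{99}
\bibitem[Axler et al.(2001)]{axler} Axler, S., Bourdon, P. and Ramey, W. (2001). \emph{Harmonic Function Theory}, 2nd ed. Springer.
\bibitem[Bartl and Mendelson(2025)]{bartl} Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv preprint.
\bibitem[Brennan and Bresler(2019)]{brennan} Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. \emph{Conference on Learning Theory}.
\bibitem[Cai and Yuan(2012)]{cai} Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.} 107, 1201--1216.
\bibitem[Catoni(2012)]{catoni} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.
\bibitem[Dai and Xu(2013)]{dai} Dai, F. and Xu, Y. (2013). \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer.
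\bibitem[Devroye et al.(2016)]{devroye} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.
\bibitem[Dwork and Roth(2014)]{dwork} Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9, 211--407.
\bibitem[Georgiev and Hopkins(2022)]{georgiev} Georgiev, K. and Hopkins, S. B. (2022). Privacy induces robustness: information-computation gaps and sparse mean estimation. \emph{Advances in Neural Information Processing Systems}.
\bibitem[Grama and Nussbaum(2002)]{grama} Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. \emph{Math. Methods Statist.} 11, 1--36.
\bibitem[Hall and Horowitz(2007)]{hall} Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.
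\bibitem[Janson(1997)]{janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[Koltchinskii and Lounici(2017)]{koltchinskii} Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 110--133.
\bibitem[Langsrud(2005)]{langsrud} Langsrud, {\O}. (2005). Rotation tests. \emph{Stat. Comput.} 15, 53--60.
\bibitem[Li and Neykov(2026)]{li} Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
\bibitem[Lou et al.(2024)]{lou} Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
\bibitem[Lugosi and Mendelson(2019)]{lugosi} Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields} 175, 957--973.
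\bibitem[Meister(2011)]{meister} Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. \emph{Ann. Statist.} 39, 1471--1495.
\bibitem[Peng et al.(2024)]{peng} Peng, L., Liu, X. and Lian, H. (2024). Functional adaptive Huber linear regression. arXiv preprint.
\bibitem[Sun et al.(2020)]{sun} Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115, 254--265.
\bibitem[Tajdini et al.(2026)]{tajdini} Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.
\bibitem[Tong(2023)]{tong} Tong, H. (2023). Functional linear regression with Huber loss. \emph{J. Complexity} 74, 101696.
\end{thebibliography}

\end{document}
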